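\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{label=\textup{(\roman*)}, leftmargin=*}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Div}[2]{\mathrm{D}_{\phi}(#1\,\|\,#2)}

\title{Extreme probability measures and $\phi$-divergences:\\ a proof by pointwise comparison}
\author{Claude}
\date{Autonomous unpublished manuscript}

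\begin{document}

\maketitle

\begin{abstract}
Let $\cM$ be the set of probability measures in an affine space of finite signed measures. Bauch, Nendel, and Sgarabottolo characterized the extreme points of $\cM$ by two conditions on densities and by strict local maximality of $\phi$-divergences along segments. The last condition concerns admissible dominating measures and convex functions $\phi$ that vanish beyond a threshold. We give a short proof of their theorem in its full generality. The original proof differentiates the divergence and determines the sign of the derivative. We observe that the integrands themselves are ordered almost surely, so that neither derivatives nor convergence theorems are needed. The same observation gives an explicit interval on which the maximum is strict, and a four-point example shows that this interval cannot be enlarged in general.
\end{abstract}

\section{Introduction}

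A probability measure $p$ that is a proper mixture of two others bounds each of them up to a constant factor. Under affine constraints the converse also holds: a feasible measure below a multiple of $p$ can be split off from $p$. The link between extremality and bounded densities goes back at least to \citet{douglas1964}, and the extreme points of moment sets were subsequently described by \citet{karr1983} and \citet{winkler1988}. In geometric terms, the link is an instance of the formula of \citet[p.~121]{alfsen1971} for the face generated by a point. We refer to \citet[Proposition~4.1 and Section~9]{weis2024} for this formula and its use for probability measures, and to \citet[Theorem~2.6]{henrion2026} for a related criterion under general affine constraints. Boundedness of the density cannot be relaxed to absolute continuity, even for doubly stochastic measures, see \citet{losert1982}.

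Recently, \citet*{bns2026} added a criterion in terms of the $\phi$-divergences of \citet{ali1966} and \citet{csiszar1967}, crediting \citet{bauch2026} with an earlier one for couplings on finite spaces. They consider sets $\cM=\cP\cap H$, where $\cP$ consists of the probability measures on an arbitrary measurable space and $H$ is an affine space of finite signed measures. Their main result, Theorem~2.11, lists three conditions equivalent to extremality of $p\in\cM$. Two of them concern densities. The third asks that, for each $p'\in\cM\setminus\{p\}$, the map
\begin{equation}\label{eq:intro}
\lambda\mapsto\Div{\lambda p+(1-\lambda)p'}{q}
\end{equation}
have a strict local maximum at $\lambda=1$. Here $q\in\cM$ is any dominating measure for which $\dd p'/\dd q$ is bounded and exceeds $\dd p/\dd q$ wherever the latter is below a level $\eps_0\in(0,1]$. The function $\phi\geq0$ is continuous, convex, positive at zero, and zero from some $a\in(0,\eps_0)$ onwards.

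Most of the work in their proof, the only earlier one we know, goes into establishing this maximum. They first prove a formula for the one-sided derivative of \eqref{eq:intro}, their Lemma~2.4. It involves the left and right derivatives of $\phi$, may take an infinite value, and rests on monotone convergence. They then examine the integrand of that formula according to whether $\dd p/\dd q$ lies below, at, or above the smallest zero of $\phi$.

In this paper, we prove the same theorem without this analysis, see Theorem~\ref{thm:main}. Fix $\lambda\in[a/\eps_0,1)$ and replace $p$ by $\lambda p+(1-\lambda)p'$. Where the density of $p$ is below $\eps_0$, it goes up. Everywhere else, it stays at least $\lambda\eps_0\geq a$, where $\phi$ vanishes. As $\phi$ is non-increasing, the integrand of the divergence can only go down, and it remains to integrate an inequality between bounded functions. This comparison is our contribution. The theorem is due to \citet{bns2026}, and the other steps of our proof are condensed from theirs, see Remark~\ref{rem:comparison}. The proof uses nothing beyond the existence of densities and elementary properties of the integral.

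The comparison also yields two complements. The interval $[a/\eps_0,1]$ on which the maximum is strict depends only on $a$ and $\eps_0$, and it is the largest such interval. Moreover, for extreme $p$ and $q\neq p$, the conclusion persists when $\dd p'/\dd q$ is unbounded, and for non-convex $\phi$ that decrease strictly until they vanish.

Section~\ref{sec:main} contains the definitions and the complete proof. It closes with a direct proof of the other general theorem of \citet{bns2026}, on minimality under absolute continuity, so that neither theorem needs the derivative formula. Section~\ref{sec:examples} treats the two complements.

\section{Setup and main results}\label{sec:main}

We fix a measurable space $(\Omega,\cF)$ and an affine space $H$ of finite signed measures on it. We write $\cP$ for the probability measures on $(\Omega,\cF)$ and assume that $\cM:=\cP\cap H$ is nonempty. An element $p\in\cM$ is \emph{extreme} if $p=\lambda p'+(1-\lambda)p''$ with $p',p''\in\cM$ and $\lambda\in(0,1)$ is possible only for $p'=p''=p$.

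For $p,q\in\cP$ with $p\ll q$ and a convex function $\phi\colon[0,\infty)\to\R$ with $\phi(1)=0$, the \emph{$\phi$-divergence} is
\[
\Div{p}{q}:=\int_\Omega\phi\Big(\frac{\dd p}{\dd q}\Big)\,\dd q.
\]
Whenever $q$ dominates both $p$ and $p'$, we abbreviate
\[
u:=\frac{\dd p}{\dd q},\qquad v:=\frac{\dd p'}{\dd q},\qquad u_\lambda:=\lambda u+(1-\lambda)v,
\]
so that the map \eqref{eq:intro} reads
\begin{equation}\label{eq:f}
f(\lambda):=\int_\Omega\phi(u_\lambda)\,\dd q,\qquad\lambda\in[0,1].
\end{equation}
The following notion is taken from \citet[Definition~2.9]{bns2026}.

\begin{definition}\label{def:admissible}
Let $p,p'\in\cM$ be distinct and $\eps_0\in(0,1]$. A measure $q\in\cM$ with $p\ll q$ and $p'\ll q$ is a \emph{$p'$-admissible dominating measure of $p$ at level $\eps_0$} if
\begin{enumerate}[label=\textup{(\alph*)}]
\item\label{it:a} $v$ is $q$-a.s.\ bounded,
\item\label{it:b} $v>u$ $q$-a.s.\ on $\{u<\eps_0\}$.
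\end{enumerate}
\end{definition}

We can now state the main result. The equivalence is \citet[Theorem~2.11]{bns2026}, and the explicit interval in the last sentence is an addition.

\begin{theorem}\label{thm:main}
For $p\in\cM$, the following conditions are equivalent.
\begin{enumerate}
\item\label{it:extreme} The measure $p$ is extreme in $\cM$.
\item\label{it:bounded} If $p'\in\cM$ has a $p$-a.s.\ bounded density with respect to $p$, then $p'=p$.
\item\label{it:perturb} If $p',q\in\cM$ and $\eps\in(0,1)$ are such that $p\ll q$, $p'\ll q$, $v$ is $q$-a.s.\ bounded, and $(1+\eps)u-\eps v\geq0$ $q$-a.s., then $p'=p$.
\item\label{it:max} The function $f$ has a strict local maximum at $\lambda=1$ whenever $p'\in\cM\setminus\{p\}$, $q$ is a $p'$-admissible dominating measure of $p$ at a level $\eps_0\in(0,1]$, and $\phi\colon[0,\infty)\to[0,\infty)$ is continuous and convex, satisfies $\phi(0)>0$, and vanishes on $[a,\infty)$ for some $a\in(0,\eps_0)$.
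\end{enumerate}
If they hold, then in \ref{it:max} one has $f(\lambda)<f(1)$ for every $\lambda\in[a/\eps_0,1)$.
\end{theorem}

\begin{proof}
\ref{it:extreme}$\,\Rightarrow\,$\ref{it:perturb}: The measure $p'':=(1+\eps)p-\eps p'$ is non-negative by assumption, has mass one, and lies in $H$. Thus $p''\in\cM$, and $p=(\eps p'+p'')/(1+\eps)$ forces $p'=p$.

\smallskip\noindent
\ref{it:perturb}$\,\Rightarrow\,$\ref{it:max}: Let $b\in(0,a]$ be the smallest zero of $\phi$. By convexity, $\phi$ vanishes on $[b,\infty)$, and it is strictly decreasing on $[0,b]$ since $\phi(t)\leq\frac{b-t}{b-s}\phi(s)<\phi(s)$ for $0\leq s<t\leq b$. Fix $\lambda\in[a/\eps_0,1)$. From \ref{it:b} and $v\geq0$ we get, $q$-a.s.,
\[
u_\lambda>u\quad\text{on }\{u<\eps_0\},\qquad
u_\lambda\geq\lambda\eps_0\geq b\quad\text{on }\{u\geq\eps_0\}.
\]
Hence, $q$-a.s.,
\begin{equation}\label{eq:pointwise}
\phi(u_\lambda)\leq\phi(u),\quad\text{with strict inequality on }\{u<b\}.
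\end{equation}
The set $\{u<b\}$ is not $q$-null. Otherwise, for a bound $C\geq1$ on $v$ and $\eps:=b/C\in(0,1)$, we would have $\eps v\leq b\leq u$ $q$-a.s., and \ref{it:perturb} would give $p'=p$. Since $\phi$ is bounded, integrating \eqref{eq:pointwise} yields $f(\lambda)<f(1)$.

\smallskip\noindent
\ref{it:max}$\,\Rightarrow\,$\ref{it:bounded}: If $p'\in\cM\setminus\{p\}$ has a bounded density with respect to $p$, then $q:=p$ is admissible at level $1$, because $u=1$. For $\phi(t):=\max\{\frac12-t,0\}$ we have $f\geq0=f(1)$, so \ref{it:max} fails.

\smallskip\noindent
\ref{it:bounded}$\,\Rightarrow\,$\ref{it:extreme}: If $p=\lambda p'+(1-\lambda)p''$ with $p',p''\in\cM$ and $\lambda\in(0,1)$, then $p'\leq p/\lambda$, so $p'\ll p$ with density at most $1/\lambda$. Thus $p'=p$, and then also $p''=p$.
\end{proof}

\begin{remark}\label{rem:comparison}
The three short implications, the passage to the smallest zero of $\phi$, and the use of \ref{it:perturb} to see that $\{u<b\}$ is not null all appear in substance in \citet{bns2026}. Inequality \eqref{eq:pointwise} replaces both their Lemma~2.4 and the sign analysis that follows it. Arranging the implications in one cycle also removes their separate proof of \ref{it:extreme}$\,\Rightarrow\,$\ref{it:bounded}.

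Their argument shows along the way that $(f(\lambda)-f(1))/(1-\lambda)$ has a negative limit, possibly $-\infty$, as $\lambda\uparrow1$. This is not lost here. The quotient is negative at $\lambda=a/\eps_0$ by Theorem~\ref{thm:main}, and it is non-increasing in $\lambda$ because $f$ is convex.
\end{remark}

The derivative formula is also used for \citet[Theorem~2.5]{bns2026}, which characterizes a property stronger than extremality. Call $p\in\cM$ \emph{$\ll$-minimal} if $p'\in\cM$ and $p'\ll p$ imply $p'=p$. For completeness we prove that result as well, although Theorem~\ref{thm:main} does not depend on it. The mechanism, namely the infinite slope of $\phi$ on the set where $u$ vanishes, and the converse are those of the original proof. We only replace the derivative formula by Fatou's lemma.

\begin{theorem}\label{thm:minimal}
For $p\in\cM$, the following conditions are equivalent.
\begin{enumerate}
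\item\label{it:minimal} The measure $p$ is $\ll$-minimal.
\item\label{it:blowup} One has
\[
\lim_{\lambda\uparrow1}\frac{f(\lambda)-f(1)}{1-\lambda}=-\infty,
\]
and hence a strict local maximum of $f$ at $1$, whenever $p'\in\cM\setminus\{p\}$, $q\in\cM$ dominates $p$ and $p'$, and $\phi\colon[0,\infty)\to\R$ is convex with $\phi(1)=0$, $\lim_{t\downarrow0}(\phi(t)-\phi(0))/t=-\infty$, and $f(0),f(1)<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{it:minimal}$\,\Rightarrow\,$\ref{it:blowup}: By convexity, $\phi(u_\lambda)$ lies between an affine function of $u_\lambda$ and $\lambda\phi(u)+(1-\lambda)\phi(v)$. It is therefore $q$-integrable for all $\lambda\in[0,1]$, and
\[
G_\lambda:=\phi(v)-\phi(u)-\frac{\phi(u_\lambda)-\phi(u)}{1-\lambda}\geq0\quad\text{for }\lambda\in[0,1).
\]
Since $p'\not\ll p$, the set $\{u=0<v\}$ is not $q$-null. On it, $u_\lambda=(1-\lambda)v$, so $G_\lambda\to\infty$ as $\lambda\uparrow1$. By Fatou's lemma,
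\[
f(0)-f(1)-\frac{f(\lambda)-f(1)}{1-\lambda}=\int_\Omega G_\lambda\,\dd q\to\infty.
\]

\noindent
\ref{it:blowup}$\,\Rightarrow\,$\ref{it:minimal}: If $p'\in\cM\setminus\{p\}$ and $p'\ll p$, take $q:=p$ and $\phi(t):=(1-\sqrt t)^2\leq1+t$. Then $f(0)\leq2$ and the assumptions in \ref{it:blowup} are met, but $f\geq0=f(1)$.
\end{proof}

\section{Examples and applications}\label{sec:examples}

We now examine how far the comparison \eqref{eq:pointwise} reaches, first in the parameter $\lambda$ and then in the assumptions on $p'$ and $\phi$.

\subsection{Finite spaces}

The endpoint $a/\eps_0$ in Theorem~\ref{thm:main} cannot be replaced by a smaller number depending only on $\phi$ and $\eps_0$, once $a$ is taken to be the smallest zero of $\phi$. Four points suffice to see this.

\begin{example}\label{ex:sharp}
Let $\eps_0$ and $\phi$ be as in Theorem~\ref{thm:main}\ref{it:max}, let $a$ be the smallest zero of $\phi$, and fix $\lambda\in[0,a/\eps_0)$. Then $0<\phi(\lambda\eps_0)\leq\phi(0)$, and we choose $\delta$ with $0<\delta<\phi(\lambda\eps_0)/(4\phi(0))\leq\frac14$. On $\Omega=\{1,2,3,4\}$, let $H$ be the affine hull of
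\[
p=\big(0,0,\tfrac{\eps_0}2,1-\tfrac{\eps_0}2\big),\qquad
p'=(\delta,2\delta,0,1-3\delta),\qquad
q=\big(\delta,\delta,\tfrac12,\tfrac12-2\delta\big).
\]
The first two coordinates of $p+s(p'-p)+t(q-p)$ are $\delta(s+t)$ and $\delta(2s+t)$, and they both vanish only for $s=t=0$. Hence $p$ is $\ll$-minimal, and so extreme. We have $\{u<\eps_0\}=\{1,2\}$, and $v>0=u$ on this set, so $q$ is admissible at level $\eps_0$. Keeping only the contribution of the third point to $f(\lambda)$, we find
\[
f(\lambda)\geq\tfrac12\phi(\lambda\eps_0)>2\delta\phi(0)=f(1).
\]
\end{example}

\subsection{Unbounded densities}

In the proof of \ref{it:perturb}$\,\Rightarrow\,$\ref{it:max} in Theorem~\ref{thm:main}, convexity and continuity served only to describe where $\phi$ decreases and where it vanishes. The bound on $v$ served only to show that $\{u<b\}$ is not null. For $q\neq p$, the latter also follows by testing extremality against $q$ in place of $p'$. We keep the definition \eqref{eq:f} for non-convex $\phi$.

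\begin{proposition}\label{prop:unbounded}
Let $p$ be extreme in $\cM$, and let $q\in\cM\setminus\{p\}$ and $p'\in\cP$ satisfy $p\ll q$ and $p'\ll q$. Assume that $v>u$ $q$-a.s.\ on $\{u<\eps_0\}$ for some $\eps_0\in(0,1]$. Let $b\in(0,\eps_0)$, and let $\phi\colon[0,\infty)\to[0,\infty)$ be strictly decreasing on $[0,b]$ and zero on $[b,\infty)$. Then $f(\lambda)<f(1)$ for every $\lambda\in[b/\eps_0,1)$.
\end{proposition}

\begin{proof}
The derivation of \eqref{eq:pointwise} applies unchanged, with $a=b$. If $u\geq b$ $q$-a.s., then $q\leq p/b$, and Theorem~\ref{thm:main}\ref{it:bounded} gives $q=p$, which is excluded. Hence $\{u<b\}$ is not $q$-null. Since $0\leq\phi\leq\phi(0)$, integrating \eqref{eq:pointwise} proves the claim.
\end{proof}

The assumption $q\neq p$ is necessary, since $q=p$ gives $f\geq0=f(1)$. For extreme $p$, the only role of condition \ref{it:a} in Definition~\ref{def:admissible} is thus to exclude $q=p$. Our last example satisfies the assumptions of Proposition~\ref{prop:unbounded} with $p'\in\cM$, but violates \ref{it:a}.

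\begin{example}
Let $q$ be Lebesgue measure on $\Omega=(0,1)$, let $p$ and $p'$ have densities $u(x)=2x$ and $v(x)=1/(2\sqrt x)$, and let $H$ be the affine hull of $p$, $p'$, and $q$. An element of $\cM$ has a continuous density $u+s(v-u)+t(1-u)$ with $s,t\in\R$. If this density is bounded by a multiple of $u$, then it tends to zero as $x\downarrow0$, which forces first $s=0$ and then $t=0$. By Theorem~\ref{thm:main}, $p$ is extreme. On $\{u<\frac12\}=(0,\frac14)$ we have $v>1>u$, so Proposition~\ref{prop:unbounded} applies with $\eps_0=\frac12$, although $v$ is not essentially bounded.
\end{example}

\begin{thebibliography}{99}

\bibitem[Alfsen(1971)]{alfsen1971}
Alfsen, E.~M. (1971).
\newblock \emph{Compact Convex Sets and Boundary Integrals}.
\newblock Berlin: Springer.

\bibitem[Ali and Silvey(1966)]{ali1966}
Ali, S.~M. and S.~D. Silvey (1966).
\newblock A general class of coefficients of divergence of one distribution from another.
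\newblock \emph{J. Roy. Statist. Soc. Ser. B}~28, 131--142.

\bibitem[Bauch and Hartmann(2026)]{bauch2026}
Bauch, G. and L.~Hartmann (2026).
\newblock Correlation uncertainty: a decision-theoretic approach.
\newblock Preprint.

\bibitem[Bauch et~al.(2026)Bauch, Nendel, and Sgarabottolo]{bns2026}
Bauch, G., M.~Nendel, and A.~Sgarabottolo (2026).
\newblock Extreme points of sets of probability measures and $\varphi$-divergences.
\newblock arXiv:2608.13358.

\bibitem[Csisz\'ar(1967)]{csiszar1967}
Csisz\'ar, I. (1967).
\newblock Information-type measures of difference of probability distributions and indirect observations.
\newblock \emph{Studia Sci. Math. Hungar.}~2, 299--318.

\bibitem[Douglas(1964)]{douglas1964}
Douglas, R.~G. (1964).
\newblock On extremal measures and subspace density.
\newblock \emph{Michigan Math. J.}~11, 243--246.

\bibitem[Henrion et~al.(2026)]{henrion2026}
Henrion, D., M.~Kru\v{z}\'ik, and S.~Weis (2026).
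\newblock Extreme points and faces in the moment problem.
\newblock arXiv:2606.21391.

\bibitem[Karr(1983)]{karr1983}
Karr, A.~F. (1983).
\newblock Extreme points of certain sets of probability measures, with applications.
\newblock \emph{Math. Oper. Res.}~8, 74--85.

\bibitem[Losert(1982)]{losert1982}
Losert, V. (1982).
\newblock Counter-examples to some conjectures about doubly stochastic measures.
\newblock \emph{Pacific J. Math.}~99, 387--397.

\bibitem[Weis(2024)]{weis2024}
Weis, S. (2024).
\newblock A note on faces of convex sets.
\newblock arXiv:2404.00832.

\bibitem[Winkler(1988)]{winkler1988}
Winkler, G. (1988).
\newblock Extreme points of moment sets.
\newblock \emph{Math. Oper. Res.}~13, 581--587.

\end{thebibliography}

\end{document}
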